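\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{T}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title[The pointwise returning speed]{Optimal bounds for the pointwise returning speed of the repair shop Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\tau$ be the first returning time to $0$ of a null recurrent repair shop chain with arrival distribution $\{a_k\}$. Zhang, Zhao and Wang determined which fractional moments of $\tau$ are finite. We determine how small the individual probabilities can be. If $\sum k^pa_k<\infty$ with $1<p<2$, then $P(\tau>n)(n/\log n)^{1/(2p-2)}\to\infty$. If also $\gcd\{k:a_k>0\}=1$, then $P(\tau=n)\ge\exp(-o(n^{2/p-1}))$. We show that neither bound can be improved, and we obtain optimal bounds for a general scale of moment conditions. The tail bound holds for the descending ladder epoch of every nondegenerate centred random walk whose positive steps satisfy the moment condition. For every repair shop chain we also express $P(\tau\ge n)$, up to absolute constants, through the generating function of $\{a_k\}$ and one tail probability of the associated random walk.
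\end{abstract}
\maketitle

\section{Introduction}

Let $\xi_1,\xi_2,\dots$ be independent, with $P(\xi_i=k)=a_k$ for $k\ge0$, where $a_0>0$ and $a_0+a_1<1$. The repair shop chain is defined by
$$X_0=0,\qquad X_{n+1}=(X_n-1)^++\xi_{n+1}.$$
It is null recurrent exactly when $\mu=\sum ka_k$ equals $1$. Put $S_n=\sum_{i\le n}(\xi_i-1)$. The first returning time to $0$ is
$$\tau=\inf\{n\ge1:X_n=0\}=\inf\{n\ge1:S_n<0\}.$$
It has the law of the total progeny of a Galton--Watson process with offspring distribution $\{a_k\}$. Write
$$G(t)=\sum_ka_kt^k,\qquad \psi(h)=G(1-h)-(1-h),\qquad F(t)=E(t^\tau;\tau<\infty).$$

For $\mu=1$, Zhang, Zhao and Wang \cite[Theorem 3.1]{ZZW} proved that $1-F(t)\asymp\psi^{-1}(1-t)$ as $t\uparrow1$, and deduced a criterion for $E(\tau^\alpha)<\infty$. Their theorem needs no regularity of $\{a_k\}$. It says that the \emph{average} of $P(\tau>j)$ over $j<n$ has order $\psi^{-1}(1/n)$. Does $P(\tau>n)$ itself have this order? If not, which factor is missing? And how small can $P(\tau>n)$ and $P(\tau=n)$ be when $\{a_k\}$ has a given finite moment?

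The first question has a negative answer. The missing factor is identified by the estimate
\begin{equation}\label{e:main}
P(\tau\ge n)\asymp\psi^{-1}(1/n)\,P(S_n\ge-1),
\end{equation}
which we prove with absolute constants. Our main result answers the third question. Two of its cases are shown below. Here $\mu=1$, $1<p<2$, $\beta>0$, and the last row assumes $\gcd\{k:a_k>0\}=1$.
$$
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
 &\sum k^pa_k<\infty&\sum k(\log k)^\beta a_k<\infty\\ \hline
\frac1n\sum_{j<n}P(\tau>j)&\gg n^{-1/p}&\gg(\log n)^\beta/n\\
P(\tau>n)&\gg(\log n/n)^{1/(2p-2)}&\ge\exp(-o(n^{1/(2\beta+1)}))\\
P(\tau=n)&\ge\exp(-o(n^{2/p-1}))&\ge\exp(-o(n/(\log n)^{2\beta}))
\end{array}
$$
Every entry is optimal: no rate can be attached to the symbols $\gg$ and $o$. In particular the worst exponent of the tail is $1/(2p-2)$, although the average and the stable laws both suggest $1/p$. The first two rows hold for all nondegenerate centred random walks, with the moment condition imposed on the positive steps only.

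Exact asymptotics of $P(\tau>n)$ are known under regularity assumptions. See \cite{R,DW} for Spitzer's condition and \cite{B,KR} for the Cauchy domain of attraction. Without such assumptions, moments of driftless passage times are studied in \cite{C,ZZW,BS}. Optimal bounds on the height and width of conditioned critical trees, in a spirit close to ours, are given in \cite{ADK}. Two pointwise bounds follow from standard arguments. First, for $\mu=1$ the nonzero probabilities $P(\tau=n)$ do not decay exponentially; see \cite{J}. Second, for a centred walk with a two-sided $p$th moment, $1<p<2$, optional stopping and the inequalities of H\"older and von Bahr--Esseen give $P(\tau>n)\ge c\,[E(\tau\wedge n)]^{-1/(p-1)}$. For the repair shop chain this already yields the power $n^{-1/(2p-2)}$. To our knowledge, the logarithmic factor, the extension to other moments and to arbitrary negative steps, the refined local bound, the optimality of these bounds and the estimate \eqref{e:main} are new.

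In \S2 we prove the tail bound for centred random walks. In \S3 we turn to the repair shop model and prove \eqref{e:main} and the local bound. In \S4 we construct chains showing that the bounds are optimal.

We write $f\asymp g$ if $f/g$ is bounded away from $0$ and $\infty$, and $f\gg g$ if $f/g\to\infty$. The positive constants $c,C$ may change from line to line, and may depend on the step distribution unless they are called absolute. Let $\mathcal L$ be the class of continuous nondecreasing functions $\ell:[0,\infty)\to[1,\infty)$ such that $\ell(x)/x^\lambda$ is nonincreasing on $[x_0,\infty)$ for some $0<\lambda<1$ and $x_0\ge1$. For $\ell\in\mathcal L$, define $\Lambda$ and $b_n$ by
$$\Lambda(x)=\ell(x)^2\log x\quad(x\ge1),\qquad b_n\,\ell(b_n)=n.$$
Then $\Lambda$ is an increasing bijection from $[1,\infty)$ to $[0,\infty)$, and $cn^{1/(1+\lambda)}\le b_n\le n$. The table corresponds to $\ell(x)=(1\vee x)^{p-1}$ and $\ell(x)=\log^\beta(e+x)$.

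\section{General results for random walks}

Let $S_n=Y_1+\dots+Y_n$, where the $Y_i$ are independent copies of a real random variable $Y$. Let $\tau=\inf\{n\ge1:S_n<0\}$, define $F$ as above, and put
$$q_n=P(\tau>n),\qquad\rho_n=P(S_n\ge0),\qquad m_n=E(\tau\wedge n)=\sum_{j=0}^{n-1}q_j.$$
Sparre Andersen's identity \cite[XII.7]{Fel} states that $\sum_{n\ge0}q_nt^n=\exp(\sum_{n\ge1}\rho_nt^n/n)$ for $0<t<1$. Differentiation gives
\begin{equation}\label{e:SA}
nq_n=\sum_{j=0}^{n-1}q_j\rho_{n-j}.
\end{equation}
Since $q_j$ is nonincreasing, the terms with $j\le n/2$ show that
\begin{equation}\label{e:half}
q_n\ge\frac{m_n}{2n}\min_{n/2\le k\le n}\rho_k.
\end{equation}
Let $t_n=n/(n+1)$ and $u_n=1-F(t_n)$. We have $1/e\le t_n^n\le1/2$, and $1-t_n^k$ is concave in $k$. Hence $\frac12(1\wedge\frac kn)\le1-t_n^k\le1\wedge\frac kn$, and so
\begin{equation}\label{e:um}
\frac{m_n}{2n}\le u_n\le\frac{m_n}n.
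\end{equation}

In the rest of this section $EY=0$ and $\theta=P(Y>0)>0$. If the variance is finite, then $q_n\asymp n^{-1/2}$. \textbf{What remains of the lower bound under a weaker moment condition?}

\begin{T}\label{t:walk}
Suppose that $EY=0$, $P(Y>0)>0$, $\ell\in\mathcal L$ and $E[Y^+\ell(Y^+)]<\infty$. Then the following hold as $n\to\infty$.

(1) $n/m_n=o(b_n)$.

(2) $\Lambda(1/q_n)=o(n)$.
\end{T}

The proof rests on two lemmas, which are proved after it. They use the following notation. Let $U,U_1,U_2,\dots$ be independent, with the law of $Y$ given $Y>0$. Put
$$T_j=\sum_{i=1}^j(U_i-EU),\qquad y_n=\sqrt n+E|T_n|.$$

\begin{proof}
We first note that, as $x\to\infty$,
\begin{equation}\label{e:trunc}
E(U-x)^+=o\big(1/\ell(x)\big),\qquad E(U\wedge x)^2=o\big(x/\ell(x)\big).
\end{equation}
The first relation holds because $\ell(x)E(U-x)^+\le E[U\ell(U);U>x]$. The second follows by dominated convergence, since $(U\wedge x)^2\ell(x)/x$ tends to $0$ and is at most $x_0\ell(x_0)+U\ell(U)$ for $x\ge x_0$. Splitting $U=U\wedge x+(U-x)^+$, we get
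$$E|T_n|\le\big(nE(U\wedge x)^2\big)^{1/2}+2nE(U-x)^+.$$
Take $x=b_n$. As $\sqrt n=o(b_n)$, this gives
\begin{equation}\label{e:y}
y_n=o(b_n).
\end{equation}
In particular, taking $\ell=1$, we see that $y_n=o(n)$ always holds.

(1) This follows from \eqref{e:y} and Lemma \ref{l:avg}.

(2) Fix $\varepsilon>0$ and define $x=x_n\to\infty$ by $\Lambda(x)=\varepsilon n$. It suffices to prove that $q_n\ge1/x$ for large $n$. Note that
$$\sqrt{n\log x}=\frac{\ell(x)\log x}{\sqrt\varepsilon}=\frac{\sqrt\varepsilon\,n}{\ell(x)}.$$
Let $C_0$ be the constant in Lemma \ref{l:rho}, and choose $\kappa>0$ with $C_0\kappa^2<1-\lambda$. Below, $c'>0$ may depend on $\varepsilon$ and $\kappa$.

Suppose that $y_n\le\kappa\sqrt{n\log x}$. By \eqref{e:half}, Lemma \ref{l:avg} and Lemma \ref{l:rho}(1),
$$xq_n\ge\frac{cx}{y_n}\,e^{-C_0y_n^2/n}\ge\frac{c'x^{1-C_0\kappa^2}}{\ell(x)\log x}.$$
The right side tends to infinity, because $\ell(x)=O(x^\lambda)$.

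Suppose instead that $y_n>\kappa\sqrt{n\log x}=\kappa\sqrt\varepsilon\,n/\ell(x)$. By \eqref{e:trunc}, the hypotheses of Lemma \ref{l:rho}(2) hold when $n$ is large. Together with \eqref{e:half} and Lemma \ref{l:avg}, it gives
$$xq_n\ge\frac{c\,x\,y_n}{nE(U\wedge x)^2}\ge\frac{c'x}{\ell(x)E(U\wedge x)^2}.$$
The right side tends to infinity by \eqref{e:trunc}.
\end{proof}

\begin{Cor}\label{c:walk}
Suppose that $EY=0$ and $P(Y>0)>0$.

(1) If $E(Y^+)^p<\infty$ with $1<p<2$, then $P(\tau>n)\gg(\log n/n)^{1/(2p-2)}$.

(2) If $E[Y^+\log^\beta(e+Y^+)]<\infty$ with $\beta>0$, then $-\log P(\tau>n)=o(n^{1/(2\beta+1)})$.
\end{Cor}

\begin{proof}
In case (1), for each $\varepsilon>0$ the ratio $\Lambda\big(\varepsilon(n/\log n)^{1/(2p-2)}\big)/n$ has a positive limit. So $1/q_n<\varepsilon(n/\log n)^{1/(2p-2)}$ for large $n$. In case (2), $\Lambda(x)\ge(\log x)^{2\beta+1}$.
\end{proof}

We now prove the two lemmas. They assume only that $EY=0$ and $\theta>0$. The first is a counterpart, for all centred walks, of the lower bound in \cite[Theorem 3.1]{ZZW}.

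\begin{Lemma}\label{l:avg}
There is $c>0$ such that $m_n/n\ge c/y_n$ for all $n\ge1$.
\end{Lemma}

\begin{proof}
Let $\varphi(x)=x^2\wedge x$ and $\Psi(h)=E\varphi(hU)$. For $0\le s\le1$ we have $s^2\varphi(x)\le\varphi(sx)\le s\varphi(x)$. In particular $\varphi(x+x')\le4\varphi(x)+4\varphi(x')$.

We first compare $\Psi$ with $y_n$. This step is a rough form of an estimate of Klass \cite{K}. Put $Z_i=U_i-EU$ and $Q=(\sum_{i\le n}Z_i^2)^{1/2}$. The Marcinkiewicz--Zygmund inequality gives $EQ\le AE|T_n|$ with an absolute $A\ge1$. Let $z=2Ay_n$, so that $EQ\le z/2$ and $P(Q\le z)\ge1/2$. Then
$$\exp\big(-nE(1-e^{-Z_1^2/z^2})\big)\ge Ee^{-Q^2/z^2}\ge\frac1{2e},$$
whence $nE[Z_1^2/z^2;|Z_1|\le z]\le4$. By restricting to the event that exactly one $|Z_i|$ exceeds $z$, we also get $z/2\ge EQ\ge\frac n2E[|Z_1|;|Z_1|>z]$. Thus $nE\varphi(|Z_1|/z)\le5$. Since $z\ge\sqrt n$,
\begin{equation}\label{e:Psi}
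n\Psi(1/z)\le20+4(EU)^2.
\end{equation}

Write $t=t_n$ and $u=u_n$. Let $\nu$ be independent of the walk with $P(\nu\ge j)=t^j$, $j\ge0$, and let $I=\max_{0\le j\le\nu}(-S_j)$. Then $EI\le nE|Y|<\infty$. Conditioning on the first step, and taking $Y$ independent of $I$, we find
$$EI=tE(I-Y)^+=t\big(EI+E(Y-I)^+\big).$$
Therefore
\begin{equation}\label{e:I}
EI=nE(Y-I)^+=n\theta\,E\int_0^UP(I\le x)\,dx.
\end{equation}
Let $0=\tau_0<\tau_1<\cdots$ be the strict descending ladder epochs, which are almost surely finite, and let $H_r=-S_{\tau_r}$. We have $I=H_r$ on $\{\tau_r\le\nu<\tau_{r+1}\}$. A renewal function grows at most linearly, so for $x\ge0$,
$$P(I\le x)=\sum_{r\ge0}E[t^{\tau_r}-t^{\tau_{r+1}};H_r\le x]\le u\sum_{r\ge0}P(H_r\le x)\le C_1u(1+x),$$
where $C_1\ge1$ does not depend on $n$.

By \eqref{e:um} it is enough to show that $u\ge c/z$. As $z\ge1$, we may assume that $u\le1/z$ and $u\le1/(4C_1)$. Taking $x=1/(4C_1u)\ge1$ above, we get $P(I\le x)\le1/2$, so $EI\ge1/(8C_1u)$. On the other hand, \eqref{e:I} and $\Psi(u)\ge u^2\Psi(1)$ give
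$$EI\le nC_1\big(uEU+E[U\wedge uU^2]\big)\le Cn\Psi(u)/u.$$
Hence $1\le Cn\Psi(u)\le Cuz\,n\Psi(1/z)$, and \eqref{e:Psi} completes the proof.
\end{proof}

The second lemma describes two ways for the walk to be nonnegative. It may take unusually many positive steps, or it may take unusually large ones. The negative steps are controlled by Feige's inequality \cite{Fei}: the sum of $j$ independent nonnegative random variables with mean $1$ is less than $j+1$ with probability at least $1/13$.

\begin{Lemma}\label{l:rho}
There are $c,C_0>0$ such that the following hold for all large $n$ and all $n/2\le k\le n$.

(1) $\rho_k\ge\exp(-C_0y_n^2/n)$.

(2) If $y_n\ge2\sqrt n$, $x>0$ and $nE(U-x)^+\le\theta y_n/16$, then
$$\rho_k\ge\frac{c\,y_n^2}{nE(U\wedge x)^2}.$$
\end{Lemma}

\begin{proof}
Let $V,V_1,V_2,\dots$ have the law of $-Y$ given $Y\le0$, and let $N$ be binomial with parameters $k$ and $\theta$. Take these variables and the $U_i$ independent. Put $D=EU+EV$. Since $EY=0$, we have $0<\theta<1$ and $EV=\theta D>0$. So $S_k$ has the law of
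$$T_N+\sum_{i=1}^{k-N}(EV-V_i)+D(N-k\theta).$$
By Feige's inequality, given $N$, the middle term exceeds $-D$ with probability at least $1/13$. Thus
\begin{equation}\label{e:split}
\rho_k\ge\tfrac1{13}P\big(T_N+D(N-k\theta-1)\ge0\big).
\end{equation}
For $j\le n$ we have $E(T_n\mid T_j)=T_j$ and $E(T_j\mid T_n)=jT_n/n$. Hence
\begin{equation}\label{e:mono}
\tfrac jnE|T_n|\le E|T_j|\le E|T_n|.
\end{equation}

(1) By \eqref{e:mono}, $P(T_j\ge-2y_n)\ge1/2$ for all $j\le n$. So \eqref{e:split} gives $\rho_k\ge\frac1{26}P(N-k\theta\ge w)$, where $w=1+2y_n/D$. Let $r=\lceil2w^2/k\rceil$. Since $\sqrt n\le y_n=o(n)$, we have $r\le Cy_n^2/n=o(n)$. Divide the $k$ trials into $r$ blocks, each of length at least $k/(2r)$. These lengths tend to infinity. By the central limit theorem, the number of successes in a block of length $l$ exceeds $l\theta+\sqrt l$ with probability at least $c$. If this happens in every block, then $N-k\theta\ge\sqrt{rk/2}\ge w$. Hence $\rho_k\ge c^r/26$, which proves (1).

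(2) Let $\theta n/2\le j\le n$. Since $E|T_n|\ge y_n/2$, \eqref{e:mono} gives $ET_j^+=\frac12E|T_j|\ge\theta y_n/8$. Splitting each $U_i$ at $x$ and using the Cauchy--Schwarz inequality, we also have
$$ET_j^+=E[T_j;T_j>0]\le\big(nE(U\wedge x)^2\,P(T_j>0)\big)^{1/2}+nE(U-x)^+.$$
Therefore $P(T_j>0)\ge(\theta y_n/16)^2/\big(nE(U\wedge x)^2\big)$. As $P(N\ge k\theta+1)\ge1/3$ for large $n$, the claim follows from \eqref{e:split}.
\end{proof}

\section{The pointwise returning speed for the repair shop model}

From now on $Y_i=\xi_i-1$, and we keep the notation $q_n,\rho_n,m_n,u_n$. Until Theorem \ref{t:local}, the mean $\mu\in(0,\infty]$ is arbitrary; \eqref{e:SA}--\eqref{e:um} hold in this generality. We use the classical formulas \cite{D}
\begin{equation}\label{e:Kemp}
F(t)=tG(F(t))\quad(0<t<1),\qquad P(\tau=n)=\frac1nP(S_n=-1).
\end{equation}
Let
$$h_n=\max\{h\in[0,1]:\psi(h)\le1/n\}.$$
When $\mu=1$, this is the number $\psi^{-1}(1/n)$ of \cite{ZZW}.

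We need a form of Feige's inequality for sampling without replacement. Its proof combines Feige's idea of discarding the largest values with the fourth moment method of \cite{HZZ}.

\begin{Lemma}\label{l:sample}
Let $x_1,\dots,x_k$ be nonnegative integers with sum at most $k$, and let $0\le m\le k/2$. Let $Z$ be the sum of the $x_i$ over a uniformly chosen set of $m$ indices. Then $P(Z\le m)\ge c_0$, where $c_0=1/2100$.
\end{Lemma}

\begin{proof}
Markov's inequality gives $P(Z\le m)\ge1/(m+1)$, so we may assume that $m\ge10$. Order the values so that $x_1\ge\dots\ge x_k$. Put $r=\lceil k/m\rceil$, $N=k-r$ and $g=x_r$. Then $N\ge0.85k$, $m/N\le0.6$ and $1\le mr/N\le1.8$. The chosen set avoids $\{1,\dots,r\}$ with probability at least
$$(1-m/N)^r\ge e^{-1.6mr/N}\ge e^{-3}.$$
Condition on this event. It remains to show that $Z\le m$ with conditional probability at least $1/100$. This is clear if $g\le1$. Otherwise
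$$EZ\le\frac{m(k-rg)}N=m-\frac{mr}N(g-1)\le m+1-g.$$
So $Z\le m$ whenever $W=Z-EZ<g$.

Let $v$ be $m$ times the variance of a value drawn uniformly from $x_{r+1},\dots,x_k$. Then $\sigma^2=EW^2=v(N-m)/(N-1)$ lies in $[0.4v,v]$. If $v\le g^2$, Cantelli's inequality gives $P(W<g)\ge1/2$. Suppose that $v>g^2$. By \cite[Theorem 4]{H}, the expectation of a continuous convex function of $Z$ is at most its value under sampling with replacement. Hence
$$EW^4\le3v^2+g^2v\le25\sigma^4.$$
H\"older's inequality now gives $E|W|\ge\sigma^3(EW^4)^{-1/2}\ge\sigma/5$. Thus $\sigma/10\le EW^-\le\sigma P(W<0)^{1/2}$, and $P(W<0)\ge1/100$.
\end{proof}

\begin{Lemma}\label{l:max}
For $i\in\{0,1\}$ and $n\ge1$,
$$P(S_n\ge-i)\ge c_0\,P\Big(\max_{n\le k\le2n}S_k\ge-i\Big).$$
\end{Lemma}

\begin{proof}
Let $A_k$ be the event that $k$ is the largest index in $[n,2n]$ with $S_k\ge-i$. Condition on the multiset of the values $\xi_1,\dots,\xi_k$ and on all later $\xi_j$. This determines $A_k$, and leaves the order of the first $k$ values uniformly random. On $A_k$, lower these values to nonnegative integers with sum exactly $k-i$. Since $k-n\le k/2$, Lemma \ref{l:sample} shows that, with probability at least $c_0$, the last $k-n$ lowered values have sum at most $k-n$. The first $n$ then have sum at least $n-i$, so $S_n\ge-i$. Hence $P(S_n\ge-i,A_k)\ge c_0P(A_k)$. Now sum over $k$.
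\end{proof}

\begin{Lemma}\label{l:green}
Let $z_n=\sum_{j=0}^nP(S_j=0)$ and $s_n=P(\max_{j\le n}S_j\ge1)$. For all $n\ge1$ we have the following.

(1) $m_n/(2n)\le h_n\le2m_n/n$.

(2) $(1-s_n)m_n\le z_n\le2e\,m_n$.
\end{Lemma}

\begin{proof}
(1) This is the argument of \cite[Theorem 3.1]{ZZW} with explicit constants. By \eqref{e:Kemp}, $\psi(u_n)=(1-u_n)/n$, so $u_n\le h_n$. The function $\psi$ is convex and $\psi(0)=0$. If $u_n<1/2$, then $\psi(h)\ge2\psi(u_n)>1/n$ for $h\ge2u_n$. So $h_n\le2u_n$ in all cases. Now use \eqref{e:um}.

(2) By time reversal, $m_n$ is the expected number of $j\in[0,n-1]$ with $S_j=\max_{0\le i\le j}S_i$. Before the first entrance to $[1,\infty)$, such times are visits to $0$. By the strong Markov property, the remaining ones contribute at most $s_nm_n$. Thus $m_n\le z_n+s_nm_n$.

Decomposing at the first visit to $-1$ and using both parts of \eqref{e:Kemp}, we get
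$$\sum_{j\ge0}P(S_j=0)t^j=\frac{tF'(t)}{F(t)}=\frac1{1-tG'(F(t))}\le\frac{1-F(t)}{1-t}.$$
The last step uses convexity: $tG'(F)\le t(1-G(F))/(1-F)=(t-F)/(1-F)$. Taking $t=t_n$ gives $z_n\le e(n+1)u_n\le2e\,m_n$.
\end{proof}

\begin{T}\label{t:two}
There are absolute constants $c,C>0$ such that, for every repair shop chain and every $n\ge1$,
$$c\,h_nP(S_n\ge-1)\le P(\tau\ge n)\le C\,h_nP(S_n\ge-1).$$
In particular, $P(\tau\ge n)\asymp h_n$ if and only if $\inf_nP(S_n\ge-1)>0$.
\end{T}

\begin{proof}
Write $\pi_n=P(S_n\ge-1)$. By Lemma \ref{l:green}(1) we may replace $h_n$ by $m_n/n$.

For the lower bound we use three inequalities:
$$\rho_nm_n\le\frac{2n}{c_0}q_n,\qquad P(S_n=-1)s_n\le\frac{\rho_n}{c_0},\qquad P(S_n=-1)z_n\le2nP(\tau\ge n).$$
The first follows from \eqref{e:half}, because Lemma \ref{l:max} gives $\rho_k\ge c_0\rho_n$ for $n/2\le k\le n$. The second follows from Lemma \ref{l:max} and the Markov property at time $n$. The third follows from \eqref{e:Kemp}, because $P(S_n=-1)z_n\le\sum_{k=n}^{2n}P(S_k=-1)$. By Lemma \ref{l:green}(2),
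$$\pi_nm_n\le\rho_nm_n+P(S_n=-1)(z_n+s_nm_n)\le2(1+c_0^{-1}+c_0^{-2})\,nP(\tau\ge n).$$

For the upper bound, stop the walk at its first visit to $-1$ in $[n,2n]$. By \eqref{e:Kemp} and Lemmas \ref{l:max} and \ref{l:green}(2),
$$P(n\le\tau\le2n)\le\frac1n\sum_{k=n}^{2n}P(S_k=-1)\le\frac{z_n\pi_n}{c_0n}\le\frac{2e\,m_n\pi_n}{c_0n}.$$
Next apply \eqref{e:SA} with $2n$ in place of $n$. For $j<n$ use $\rho_{2n-j}\le\pi_n/c_0$, and for $j\ge n$ use $q_j\le P(\tau\ge n)$. This gives
$$q_{2n}\le\frac{m_n\pi_n}{2c_0n}+\frac12P(\tau\ge n).$$
Adding the last two displays and rearranging, we get $P(\tau\ge n)\le(4e+1)m_n\pi_n/(c_0n)$.
\end{proof}

We return to the null recurrent case and bound the point probabilities. Let $d=\gcd\{k:a_k>0\}$. By \eqref{e:Kemp}, $P(\tau=n)=0$ unless $n\equiv1\pmod d$.

\begin{T}\label{t:local}
Suppose that $\mu=1$, $\ell\in\mathcal L$ and $\sum k\ell(k)a_k<\infty$. Then
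$$-\log P(\tau=n)=o(b_n^2/n)\qquad\text{as }n\to\infty,\ n\equiv1\pmod d.$$
\end{T}

\begin{proof}
The proof of \eqref{e:y}, with $\xi_1$ in place of $U$, gives $E|S_n|=o(b_n)$. We extract a Bernoulli part, as in \cite{M}. Since $a_0>0$, there are integers $r\ge1$ and $s\ge0$ and a number $\eta\in(0,1)$ such that $\xi_1+\dots+\xi_r$ takes each of the values $s$ and $s+d$ with probability at least $\eta/2$. The law of this sum is therefore a mixture that gives weight $\eta$ to the uniform law on $\{s,s+d\}$.

Applying this to $\lfloor n/r\rfloor$ disjoint blocks, we may write $S_n+n=d(W+B)$. Here $W$ is integer valued, $N$ is binomial with parameters $\lfloor n/r\rfloor$ and $\eta$, and, given $(W,N)$, the variable $B$ is binomial with parameters $N$ and $1/2$. Let $J=(n-1)/d-W$, which is an integer. Then $S_n+1=d(B-J)$, so
$$E|J-N/2|\le E|B-N/2|+E|S_n+1|=o(b_n).$$
Put $c_1=\eta/(2r)$ and fix $0<\varepsilon<c_1/2$. For large $n$, with probability at least $1/2$ we have both $N\ge c_1n$ and $|J-N/2|\le\varepsilon b_n$. On this event $0\le J\le N$, because $b_n\le n$. The entropy bound for binomial coefficients then gives
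$$P(B=J\mid W,N)=2^{-N}\binom NJ\ge\frac1{N+1}\exp\Big(-\frac{4(J-N/2)^2}N\Big).$$
By \eqref{e:Kemp},
$$P(\tau=n)\ge\frac1{2n(n+1)}\exp\Big(-\frac{4\varepsilon^2b_n^2}{c_1n}\Big).$$
Since $\log n=o(b_n^2/n)$ and $\varepsilon$ is arbitrarily small, the theorem follows.
\end{proof}

\section{The fastest returning speed for the null recurrent repair shop model}

We now show that Theorems \ref{t:walk} and \ref{t:local} are optimal for every $\ell\in\mathcal L$. The mechanism is a long gap in the support of $\{a_k\}$. Until a jump across the gap occurs, the walk has bounded steps and a small negative drift.

\begin{Lemma}\label{l:gap}
Suppose that $\mu=1$, that $1\le M<K$, and that $a_k=0$ for $M<k<K$. Let $\delta=\sum_{k\ge K}ka_k$. If $4\le n\delta\le K/2$, then
$$\frac n{m_n}\ge\frac{n\delta}4,\qquad q_n\le C_2\Big(\frac1K+e^{-n\delta^2/M^2}\Big),\qquad P(\tau=n)\le e^{-n\delta^2/M^2},$$
where $C_2\ge1$ is an absolute constant.
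\end{Lemma}

\begin{proof}
All terms of $\psi(h)=\sum_ka_k\big((1-h)^k-1+kh\big)$ are nonnegative. Those with $k\ge K$ show that $\psi(h)\ge\delta(h-1/K)$. Thus
$$h_n\le\frac1{n\delta}+\frac1K\le\frac2{n\delta},$$
and the first claim follows from Lemma \ref{l:green}(1).

Let $W_n=\sum_{i\le n}(\xi_i1_{\{\xi_i\le M\}}-1+\delta)$, so that
$$S_n=W_n-n\delta+\sum_{i\le n}\xi_i1_{\{\xi_i\ge K\}}.$$
The terms of $W_n$ are centred and lie in an interval of length $M$. Hoeffding's inequality \cite{H} gives $P(|W_n|\ge w)\le2e^{-2w^2/(nM^2)}$ for $w>0$. As $n\delta\ge4$,
$$P(|W_n|\ge n\delta-1)\le2e^{-n\delta^2/M^2}.$$
Since $P(\xi_1\ge K)\le\delta/K$, we obtain $P(S_n\ge-1)\le n\delta/K+2e^{-n\delta^2/M^2}$. The second claim now follows from Theorem \ref{t:two}. Finally, if $S_n=-1$, then either $W_n=n\delta-1$ or $W_n\le n\delta-1-K<-n\delta$. The third claim follows from \eqref{e:Kemp}, since $n\ge4$.
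\end{proof}

For $\ell\in\mathcal L$, let $\mathcal A$ be the set of probability distributions $a=\{a_k\}$ with mean $1$ and
$$\|a\|=\sum_k(1+k\ell(k))|a_k|<\infty.$$
It is a complete metric space under this norm. Let $\mathcal A_0=\{a\in\mathcal A:a_0>0,\ a_1>0\}$. Each $a\in\mathcal A_0$ defines a null recurrent repair shop chain with $d=1$.

\begin{T}\label{t:sharp}
Let $\ell\in\mathcal L$ and $0\le\varepsilon_n\to0$. There is $a\in\mathcal A_0$ for which each of the following holds for infinitely many $n$.

(1) $n/m_n>\varepsilon_nb_n$.

(2) $\Lambda(1/q_n)>\varepsilon_nn$.

(3) $-\log P(\tau=n)>\varepsilon_nb_n^2/n$.

\noindent One can require in addition that $E(\tau^\alpha)<\infty$ if and only if $\alpha<1/2$. The distributions with all these properties form a residual subset of $\mathcal A$.
\end{T}

\begin{proof}
The set $\mathcal A_0$ is open in $\mathcal A$. Mixing with $(\frac14,\frac12,\frac14,0,\dots)$ shows that it is dense. Its finitely supported elements are dense too. Indeed, let $e_k$ be the unit mass at $k$. For $a\in\mathcal A_0$, the sequence
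$$a+\sum_{k>M}a_k\big(ke_1-(k-1)e_0-e_k\big)$$
lies in $\mathcal A_0$ for large $M$, and converges to $a$ as $M\to\infty$.

For $i=1,2,3$, let $O_{i,N}$ be the set of $a\in\mathcal A_0$ for which inequality $(i)$ holds for some $n\ge N$. The quantities $m_n$, $q_n$ and $P(\tau=n)$ are polynomials in $a_0,\dots,a_{n-1}$, and are positive on $\mathcal A_0$. So $O_{i,N}$ is open. To prove that it is dense, fix $a\in\mathcal A_0$ with support in $[0,M]$, and fix $0<\eta<a_1$. For $0<\delta\le\eta$ and an integer $K>M$, put
$$a'=a+\delta\big(K^{-1}e_K+(1-K^{-1})e_0-e_1\big).$$
Then $a'\in\mathcal A_0$ and $\|a'-a\|\le4\delta\ell(K)$. Moreover $a'$ has a gap as in Lemma \ref{l:gap}, with the same $M$, $K$ and $\delta$. We choose $\delta$ and $K$ depending on a large $n$, and use that $\ell(sx)\le s\ell(x)$ for $s\ge1$ and $x\ge x_0$.

For (2), define $x$ by $\Lambda(x)=\eta^2n/M^2$, and take $\delta=\eta/\ell(x)$ and $K=\lceil x\rceil$. Then $\|a'-a\|\le8\eta$ and $n\delta^2/M^2=\log x$. Also $n\delta=M^2\eta^{-1}\ell(x)\log x$ tends to infinity and is $o(x)$. So for large $n$ Lemma \ref{l:gap} applies to $a'$, and gives $q_n\le2C_2/x$. Hence, for large $n$,
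$$\Lambda(1/q_n)\ge\Lambda\Big(\frac x{2C_2}\Big)\ge\frac{\Lambda(x)}{8C_2^2}=\frac{\eta^2n}{8C_2^2M^2}>\varepsilon_nn.$$

For (1) and (3), take $\delta=\eta/\ell(b_n)$ and $K=\lceil2b_n\rceil$. Then $\|a'-a\|\le12\eta$ and $n\delta=\eta b_n\le K/2$. For large $n$, Lemma \ref{l:gap} gives
$$\frac n{m_n}\ge\frac{\eta b_n}4>\varepsilon_nb_n,\qquad-\log P(\tau=n)\ge\frac{\eta^2b_n^2}{M^2n}>\frac{\varepsilon_nb_n^2}n.$$
Since $\eta$ is arbitrarily small, every $O_{i,N}$ is dense.

By \cite[Corollary 3.2]{ZZW}, every null recurrent repair shop chain has $E(\tau^\alpha)<\infty$ for $\alpha<1/2$, and $E(\tau^{1/2})=\infty$ if $\sum k^2a_k<\infty$. So the set $O_{4,N}=\{a\in\mathcal A_0:E(\tau^{1/2})>N\}$ is dense. It is open, because $E(\tau^{1/2})$ is a supremum of continuous functions of $a$. Baire's theorem, applied to the sets $O_{i,N}$ with $1\le i\le4$ and $N\ge1$, completes the proof.
\end{proof}

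\begin{Cor}\label{c:sharp}
Let $1<p<2$ and $1\le\omega_n\to\infty$. There is a null recurrent repair shop chain with $a_1>0$ and $\sum k^pa_k<\infty$ for which each of the inequalities
$$P(\tau>n)\le\omega_n\Big(\frac{\log n}n\Big)^{1/(2p-2)},\qquad P(\tau=n)\le\exp\big(-n^{2/p-1}/\omega_n\big)$$
holds for infinitely many $n$.
\end{Cor}

\begin{proof}
Take $\ell(x)=(1\vee x)^{p-1}$, so that $b_n=n^{1/p}$. For $n\ge2$, let $\varepsilon_n$ be the larger of $1/\omega_n$ and $\Lambda\big(1\vee\omega_n^{-1}(n/\log n)^{1/(2p-2)}\big)/n$. Then $\varepsilon_n\to0$, and Theorem \ref{t:sharp} applies.
\end{proof}

For such a chain $\psi^{-1}(1/n)\gg n^{-1/p}$, by Theorem \ref{t:walk}(1) and Lemma \ref{l:green}(1). Since $1/(2p-2)>1/p$, no moment assumption of order $p<2$ allows \cite[Theorem 3.1]{ZZW} to be strengthened to $P(\tau>n)\asymp\psi^{-1}(1/n)$. Nor do the power moments of $\tau$ detect the failure, since Theorem \ref{t:sharp} lets them be finite in exactly the same range as under finite variance. We end with an explicit chain.

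\begin{Example}
Let $k_1=16$ and $k_{j+1}=2^{2^{k_j}}$. Put
$$a_{k_j}=j^{-2}k_j^{-3/2},\qquad a_1=1-\sum_jk_ja_{k_j},\qquad a_0=\sum_j(k_j-1)a_{k_j},$$
and $a_k=0$ otherwise. Then $\mu=1$, $a_1>0$ and $\sum k^{3/2}a_k<\infty$. By Corollary \ref{c:walk} and Theorem \ref{t:local},
$$P(\tau>n)\gg\frac{\log n}n,\qquad P(\tau=n)\ge\exp(-o(n^{1/3})).$$
Apply Lemma \ref{l:gap} with $K=k_j$ and $M=k_{j-1}=\log_2\log_2K$. Here $\delta\asymp j^{-2}K^{-1/2}$ and $j^4=o(M)$. For large $j$, the choices $n=\lceil M^2\delta^{-2}\log K\rceil$ and $n=\lfloor K/(2\delta)\rfloor$ give, respectively,
$$P(\tau>n)\le\frac{(\log n)(\log\log n)^3}n,\qquad P(\tau=n)\le\exp\Big(-\frac{n^{1/3}}{(\log\log n)^3}\Big).$$
For comparison, the chain of \cite[Example 3.2]{ZZW}, with $G(x)=x+\frac23(1-x)^{3/2}$, has $\sum k^{3/2}a_k=\infty$. Yet by Karamata's Tauberian theorem its tail $P(\tau>n)\asymp n^{-2/3}$ is far larger along the first of these subsequences.
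\end{Example}

\end{document}
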